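# Directed hypergraphs: a short proof of estimation consistency and exact community recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed hypergraphs record events in which one group of nodes acts on another. Zhu, Wang and Ren (2026) fit such data by a fusion-penalized embedding likelihood. Their main theorem shows that this criterion has a local minimizer that recovers the tail and head communities, their unknown numbers, and the probability tensor. We give a short, self-contained proof. The data enter through one application of Markov's inequality, and the rest consists of two deterministic lemmas. No net, covering number or concentration bound for the score is needed. The proof keeps the full range of sparsity, rank and community numbers, and it weakens the separation condition. The same tools prove their recovery theorem for the thresholded maximum likelihood estimator.

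## 1 Introduction

Many relational datasets describe interactions between groups. A citation passes from one team of authors to another, and a chemical reaction turns several reactants into several products. A directed hypergraph stores each event as a tail set and a head set. Since a node may behave differently in the two roles, community detection has two partitions to recover, usually without knowing the number of blocks in either.

Embedding models give one approach to this problem. Zhang, He and Wang (2022) used separate sending and receiving embeddings for directed graphs, and Zhen and Wang (2023) used a low-rank tensor for undirected hypergraphs. Ren, Zhang and Wang (2023) estimated the number of communities by giving each node a center and fusing the centers. Zhu, Wang and Ren (2026), cited below as ZWR, brought these ideas together for directed hypergraphs in a procedure called FOLD. Their main result consists of their Theorems 1 and 2 and Corollary 1: the oracle estimator is consistent, is a local minimizer of the FOLD criterion, and reproduces both partitions.

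Such a result requires a uniform likelihood bound, separation of the fitted centers, and local minimality. ZWR obtain the first from a finite net of the parameter space. For the second, they treat two differently normalized families of interaction profiles and bound the share of repeated-index tuples in each community block. For the third, the established argument for fusion penalties projects onto group means, expands the loss, and bounds the score on a further event (Ke, Fan and Wu, 2015; Ma and Huang, 2017; Ma, Huang and Zhang, 2016).

This article reduces each step to one observation. First, a tilted likelihood ratio has mean at most one. A bound on its integral over the parameter space bounds it everywhere, because a convex set contains a shrunken copy of itself near each of its points. Second, if one draws communities at random and then nodes from them, an interaction profile becomes a conditional expectation. The normalizations disappear, and Jensen's inequality gives the separation. Third, copying one center over its whole community saves more fusion penalty than it costs in fit. This proves local minimality in two inequalities.

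The tools have earlier sources. The square-root likelihood ratio is classical (Le Cam, 1973; Barron and Cover, 1991), and integrating it against a prior in place of a net follows T. Zhang (2006). The shrinking argument is that of Blum and Kalai (1999) for universal portfolios. The third step is an instance of exact penalization (Clarke, 1983, Proposition 2.4.3). The model, the theorems and the use of blockwise means are due to ZWR. Our contribution is the proof and the weaker Condition 2′ below, and no result from these papers is assumed.

The proofs of ZWR are in a supplement that we have not seen, so our comparisons rest on the account in their main text. We know of no other proof of their theorem.

## 2 Methodology

We recall the model and criterion of ZWR. Throughout, $p,q\ge1$ are fixed, $m=p+q$, $n\ge 2m$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Hyperedges and tensor representation

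An admissible hyperedge is a pair $(T,H)$ of disjoint nonempty subsets of $[n]$ with $|T|\le p$ and $|H|\le q$. Fill a short tail with the null index $0$, fill a short head with the null index $n+1$, and sort each side. This gives a tuple $\omega=(i_1,\dots,i_p;j_1,\dots,j_q)$. Let $\Omega$ be the set of these tuples, and let $\phi=|\Omega|$.

Every $m$-subset of $[n]$ is the node set of an admissible hyperedge. Every admissible hyperedge can be listed, with repetitions, as an element of $[n]^m$. Hence
$$
(n/m)^m\le\binom nm\le\phi\le n^m. \tag{2.1}
$$

### 2.2 Embedding model and fusion penalty

Fix $c_0\ge1$ and put $M=c_0^m$. The parameter space is the convex body
$$
\mathcal X=\{x=(\beta_1,\dots,\beta_n,\zeta_1,\dots,\zeta_n):\ \beta_i,\zeta_i\in\mathbb R^r,\ \|\beta_i\|\le c_0,\ \|\zeta_i\|\le c_0\}\subset\mathbb R^{2nr}.
$$
The null embeddings are $\beta_0=\zeta_{n+1}=r^{-1/2}\mathbf 1_r$. Write $\langle v_1,\dots,v_m\rangle=\sum_{k=1}^r v_{1k}\cdots v_{mk}$. The tensor $\Theta(x)$ has entries
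$$
\theta_\omega(x)=\langle\beta_{i_1},\dots,\beta_{i_p},\zeta_{j_1},\dots,\zeta_{j_q}\rangle .
$$
These are defined for all index tuples, including those with repeated nodes, and are unchanged by reordering within a side. The Cauchy–Schwarz inequality gives
$$
|\langle v_1,\dots,v_m\rangle|\le\|v_1\|\cdots\|v_m\|. \tag{2.2}
$$
Thus, for arguments of norm at most $c_0$, the form is bounded by $M$. Moving one argument a distance $t$ changes it by at most $c_0^{m-1}t\le Mt$.

Let $\sigma(\theta)=(1+e^{-\theta})^{-1}$ and $s_n\in(0,1]$. The observations $a_\omega$, $\omega\in\Omega$, are independent Bernoulli variables with means $s_n\sigma(\theta^*_\omega)$, where $\theta^*_\omega=\theta_\omega(x^*)$ and $x^*\in\mathcal X$. Put
$$
\ell(\theta;a)=a\log\{s_n\sigma(\theta)\}+(1-a)\log\{1-s_n\sigma(\theta)\},\qquad
L(x)=-\frac1\phi\sum_{\omega\in\Omega}\ell(\theta_\omega(x);a_\omega).
$$

Let $B,Z\in\mathbb R^{n\times r}$ be matrices of centers, with rows $b_i$ and $z_i$. FOLD minimizes, over $x\in\mathcal X$ and all $B,Z$,
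$$
Q=Q_0+J_3(B)+J_4(Z),\qquad Q_0=L(x)+J_1(\beta,B)+J_2(\zeta,Z), \tag{2.3}
$$
where
$$
J_1=\lambda_1\sum_{i=1}^n\|\beta_i-b_i\|^2,\qquad J_2=\lambda_2\sum_{i=1}^n\|\zeta_i-z_i\|^2,
$$
$$
J_3=\sum_{i<j}\rho(\|b_i-b_j\|;\lambda_3),\qquad J_4=\sum_{i<j}\rho(\|z_i-z_j\|;\lambda_4).
$$
Nodes with equal rows of $B$ form an estimated tail community, and $Z$ determines the head communities in the same way.

The function $\rho(t;\lambda)=\lambda\int_0^t\{1-u/(\gamma\lambda)\}_+\,du$ is the minimax concave penalty (C.-H. Zhang, 2010), with $\gamma>1$ fixed. We use only that
$$
\rho(0;\lambda)=0,\qquad \rho(t;\lambda)\ge\lambda t/2\ \text{ on }[0,\gamma\lambda],\qquad \rho(\cdot;\lambda)\text{ is constant on }[\gamma\lambda,\infty). \tag{2.4}
$$

## 3 Statistical properties

Let $\{\mathcal T_k\}_{k\le K_{\rm ta}}$ and $\{\mathcal H_l\}_{l\le K_{\rm he}}$ be the true partitions, with $K_{\rm ta},K_{\rm he}\ge2$, and put $K=K_{\rm ta}\vee K_{\rm he}$. The quantities $r$, $K$ and $s_n$ may depend on $n$.

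Write $\mu_k(x)$ for the mean of the $\beta_i$ over $\mathcal T_k$, and $\nu_l(x)$ for the mean of the $\zeta_i$ over $\mathcal H_l$. The true centers are $b_i^*=\mu_k(x^*)$ for $i\in\mathcal T_k$ and $z_i^*=\nu_l(x^*)$ for $i\in\mathcal H_l$.

An *oracle estimator* is a minimizer of $Q_0$ under the constraint that $B$ and $Z$ are constant on the true communities. When $\lambda_1,\lambda_2>0$, the best such centers for a given $x$ are the community means. An oracle estimator therefore exists by compactness of $\mathcal X$, and its centers are the community means of its embeddings.

Let $\Theta^*=\Theta(x^*)$, and write $\varrho_\omega=s_n\sigma(\theta_\omega(x))$ and $\varrho_\omega^*=s_n\sigma(\theta_\omega^*)$. The two losses are
$$
h^2(x)=\frac1\phi\sum_{\omega\in\Omega}\Big\{\big(\sqrt{\varrho_\omega}-\sqrt{\varrho^*_\omega}\big)^2+\big(\sqrt{1-\varrho_\omega}-\sqrt{1-\varrho^*_\omega}\big)^2\Big\},
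$$
$$
\|\Theta(x)-\Theta^*\|_\Omega^2=\sum_{\omega\in\Omega}\{\theta_\omega(x)-\theta_\omega^*\}^2 .
$$
Set $\varepsilon_n=r\log n/n^{m-1}$. Every result below holds on one event $\mathcal E$, defined in (A.1). It does not depend on the partitions or the tuning parameters, and
$$
\operatorname{pr}(\mathcal E)\ge1-\exp(-2mnr\log n). \tag{3.1}
$$
The theorems and corollaries carry the same numbers as in ZWR.

**Theorem 1.** *Suppose that $J_1(\beta^*,B^*)+J_2(\zeta^*,Z^*)\le c_1\varepsilon_n/2$ for some $c_1\ge0$. There is a constant $c_3$, depending only on $(m,c_0,c_1)$, such that on $\mathcal E$ every point with $Q_0(\hat x,\hat B,\hat Z)\le Q_0(x^*,B^*,Z^*)$ satisfies*
$$
h^2(\hat x)\le c_3\varepsilon_n,\qquad \phi^{-1}\|\Theta(\hat x)-\Theta^*\|_\Omega^2\le c_3\varepsilon_n/s_n .
$$

Theorem 1 applies to every oracle estimator. With $\lambda_1=\lambda_2=c_1=0$, it also applies to every maximum likelihood estimator. By (3.1), the probability bound of ZWR holds with their constant $c_2$ equal to $2m$. Community recovery requires two further conditions.

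**Condition 1.** *For a constant $C_0>0$, all communities satisfy $|\mathcal T_k|\ge C_0n/K_{\rm ta}$ and $|\mathcal H_l|\ge C_0n/K_{\rm he}$.*

Necessarily $C_0\le1$. Let $W^*$ be the tensor with entries
$$
\langle\mu_{k_1}(x^*),\dots,\mu_{k_p}(x^*),\nu_{l_1}(x^*),\dots,\nu_{l_q}(x^*)\rangle .
$$
Let $W^*_{{\rm ta},k}$ and $W^*_{{\rm he},l}$ be its slices at $k_1=k$ and at $l_1=l$. The separation between communities is
$$
\Delta_n=\min\left\{\min_{k\ne k'}\frac{\|W^*_{{\rm ta},k}-W^*_{{\rm ta},k'}\|_F}{(K_{\rm ta}^{p-1}K_{\rm he}^{q})^{1/2}},\ \min_{l\ne l'}\frac{\|W^*_{{\rm he},l}-W^*_{{\rm he},l'}\|_F}{(K_{\rm ta}^{p}K_{\rm he}^{q-1})^{1/2}}\right\}\le2M .
$$

**Condition 2.** *For a sufficiently large constant $C>1$,*
$$
\Delta_n^2>C\max\{\lambda_3^2,\lambda_4^2\},\qquad \min\{\lambda_3^2,\lambda_4^2\}>C\Big(\frac{K\varepsilon_n}{s_n}+\frac{K^3}{n^2}\Big).
$$

Conditions 1 and 2 are those of ZWR. Our proof needs only the following consequence of Condition 2.

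**Condition 2′.** *For a sufficiently large constant $C>1$,*
$$
\Delta_n^2>C\max\Big\{\lambda_3^2,\ \lambda_4^2,\ \frac{K\varepsilon_n}{s_n},\ \frac K{n^2}\Big\},\qquad \lambda_3\ge12c_0\lambda_1,\qquad \lambda_4\ge12c_0\lambda_2 .
$$

Here $K^3/n^2$ is replaced by $K/n^2$, a term that is redundant when $p+q\le3$. The fusion parameters also need not exceed the noise level. A sufficient value of $C$ for both conditions is given in (A.4).

**Theorem 2.** *Suppose that Condition 1 holds and that $0<\lambda_1,\lambda_2\le C_1r\log n/n^m$ for a constant $C_1$. Assume either Condition 2 with $n\ge24c_0MC_1$, or Condition 2′. Then, on $\mathcal E$, every oracle estimator is a local minimizer of (2.3). Its tail centers for different communities are more than $\gamma\lambda_3$ apart, and its head centers for different communities are more than $\gamma\lambda_4$ apart.*

Together, Theorems 1 and 2 give the main result.

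**Corollary 1.** *Under the assumptions of Theorem 2, with probability tending to one, (2.3) has a local minimizer $(\hat x,\hat B,\hat Z)$ such that:*

1. *$\hat B$ has $K_{\rm ta}$ distinct rows and $\hat Z$ has $K_{\rm he}$ distinct rows;*
2. *the estimated tail and head partitions equal the true ones;*
3. *$h(\hat x)\le(c_3\varepsilon_n)^{1/2}$;*
4. *$\phi^{-1/2}\|\Theta(\hat x)-\Theta^*\|_\Omega\le(c_3\varepsilon_n/s_n)^{1/2}$.*

**Remark 1.** The separation step cannot be skipped. Suppose two oracle tail centers are at a distance in $(0,\gamma\lambda_3)$, and replace $\hat B$ by $(1-t)\hat B$. Since the centers are community means, $J_1$ increases by exactly $\lambda_1t^2\|\hat B\|_F^2$. For small $t>0$, $J_3$ decreases by at least a positive multiple of $t$. The oracle estimator is then not a local minimizer.

ZWR also give a guarantee that involves no local minimizer. For distinct $i,i'\in[n]$, let $\mathcal C_{ii'}$ be the set of $\omega\in\Omega$ that have $i$ in the tail and do not contain $i'$. Let $\omega^{i\to i'}\in\Omega$ be the result of replacing $i$ by $i'$, and define
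$$
d_x(i,i')^2=\frac1{|\mathcal C_{ii'}|}\sum_{\omega\in\mathcal C_{ii'}}\{\theta_\omega(x)-\theta_{\omega^{i\to i'}}(x)\}^2 .
$$
Take any minimizer $\hat x$ of $L$ over $\mathcal X$, and join $i$ to $i'$ when $d_{\hat x}(i,i')\le\tau_n$. The connected components estimate the tail communities. The head communities are estimated in the same way.

**Condition 3.** *The quantity $\varsigma_n=\max_i(\|\beta_i^*-b_i^*\|\vee\|\zeta_i^*-z_i^*\|)$ is at most $c_\varsigma\Delta_n$ for a sufficiently small constant $c_\varsigma>0$.*

**Theorem 3.** *Suppose that Conditions 1 and 3 hold, and that $K/n$ and $r\log n/(s_nn^{m-2}\Delta_n^2)$ are at most a sufficiently small constant. Let $c_d=\{C_0^{m-1}/(2pq\,p!\,q!)\}^{1/2}$, and let $c_d\Delta_n/4\le\tau_n<3c_d\Delta_n/4$. Then, on $\mathcal E$, the connected components on each side are exactly the true communities.*

A *refitted estimator* minimizes $Q_0$ with the centers constrained to be constant on these components.

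**Corollary 2.** *Suppose that the assumptions of Theorem 3 hold and that $0<\lambda_1,\lambda_2\le C_1r\log n/n^m$. On $\mathcal E$, every refitted estimator is an oracle estimator and satisfies the bounds of Theorem 1. If the assumptions of Theorem 2 also hold, it is a local minimizer of (2.3) whose centers determine the true partitions.*

The proofs are in Appendix A. Sections A.1–A.3 prove the main result, and Section A.4 proves Theorem 3 and Corollary 2.

## 4 Discussion

The recovery theory of FOLD rests on little structure. The likelihood bound uses a convex parameter space and a Lipschitz log-likelihood. The separation uses multilinearity and (2.2), so it also covers the variant of ZWR in which the rank-one components carry signs.

Local minimality uses only (2.4) and the fact that the centers do not enter the likelihood. It needs one penalized pair per node within each community, and it applies to any partitions with separated fitted centers. In particular, taking one block on each side shows that the completely fused estimator is a local minimizer, as ZWR note. Their lower bounds are separate results and are not treated here.

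## Appendix A Proofs

### A.1 Proof of Theorem 1

Define the Hellinger affinity
$$
\alpha_\omega(x)=\sum_{a=0}^1\exp\big[\{\ell(\theta_\omega(x);a)+\ell(\theta^*_\omega;a)\}/2\big]\in(0,1].
$$
The summand of $h^2(x)$ at $\omega$ equals $2-2\alpha_\omega(x)$. Put
$$
F(x)=\phi\{L(x^*)-L(x)+h^2(x)\}=\sum_{\omega\in\Omega}\big\{\ell(\theta_\omega(x);a_\omega)-\ell(\theta^*_\omega;a_\omega)+2-2\alpha_\omega(x)\big\}.
$$
By independence, $\mathbb E\,e^{F(x)/2}=\prod_\omega\alpha_\omega e^{1-\alpha_\omega}\le1$ for each $x$. Let $\pi$ be the uniform distribution on $\mathcal X$, and set
$$
\mathcal E=\Big\{\int_{\mathcal X}e^{F/2}\,d\pi\le n^{2mnr}\Big\}. \tag{A.1}
$$
The integral has mean at most one, so Markov's inequality gives (3.1).

The derivative of $\ell$ in $\theta$ is $1-\sigma$ for $a=1$ and $-s_n\sigma(1-\sigma)/(1-s_n\sigma)$ for $a=0$. Both have absolute value at most one. Hence $\alpha_\omega$ is $\tfrac12$-Lipschitz in $\theta_\omega$, and each summand of $F$ is $2$-Lipschitz in $\theta_\omega$.

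Fix $x\in\mathcal X$ and let $\delta=n^{-m}$. The set $(1-\delta)x+\delta\mathcal X$ lies in $\mathcal X$ and has $\pi$-measure $\delta^{2nr}=n^{-2mnr}$. On this set each embedding is within $2c_0\delta$ of its value at $x$, so each $\theta_\omega$ is within $2mM\delta$ of $\theta_\omega(x)$. Since $\phi\delta\le1$, we have $F\ge F(x)-4mM$ there. On $\mathcal E$, it follows that
$$
n^{-2mnr}e^{F(x)/2-2mM}\le n^{2mnr}.
$$
Thus $F(x)\le8mnr\log n+4mM\le12mMnr\log n$. Dividing by $\phi$ and using (2.1),
$$
h^2(x)\le L(x)-L(x^*)+12m^{m+1}M\varepsilon_n\qquad\text{for all }x\in\mathcal X .
$$

The penalties are nonnegative, so the point in the theorem satisfies $L(\hat x)-L(x^*)\le c_1\varepsilon_n/2$. Let $\kappa\in(0,1)$ be the minimum of $(\sqrt\sigma)'$ on $[-M,M]$. Keeping only the first square in each summand of $h^2$ gives
$$
h^2(x)\ge s_n\kappa^2\phi^{-1}\|\Theta(x)-\Theta^*\|_\Omega^2 .
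$$
Both bounds follow with $c_3=(c_1/2+12m^{m+1}M)/\kappa^2$. ∎

### A.2 Two deterministic lemmas

We argue on the tail side. The head side follows by interchanging the two roles.

Fix $x\in\mathcal X$ and perform the following auxiliary experiment, which does not involve the data. Independently for each position $u=2,\dots,m$, choose a community $G_u$ uniformly from the side to which that position belongs. Then choose a node $U_u$ uniformly from that community. Write $G=(G_2,\dots,G_m)$ and $U=(U_2,\dots,U_m)$. By Condition 1, for every node $j$,
$$
\operatorname{pr}(U_u=j\mid G)\le\frac K{C_0n},\qquad \operatorname{pr}(U_u=j)\le\frac1{C_0n}. \tag{A.2}
$$
Define the random variable
$$
w_k(x)=\langle\mu_k(x),\mu_{G_2}(x),\dots,\mu_{G_p}(x),\nu_{G_{p+1}}(x),\dots,\nu_{G_m}(x)\rangle .
$$
Then $w_k(x^*)$ is a uniformly chosen entry of $W^*_{{\rm ta},k}$. The definition of $\Delta_n$ therefore gives
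$$
\|w_k(x^*)-w_{k'}(x^*)\|_{L^2}\ge\Delta_n\qquad(k\ne k'). \tag{A.3}
$$

**Lemma 1.** *Under Condition 1, every $x\in\mathcal X$ and $k\ne k'$ satisfy $M\|\mu_k(x)-\mu_{k'}(x)\|\ge\Delta_n-2\eta(x)$, where*
$$
\eta(x)=\Big\{\frac{p!\,q!\,K}{(C_0n)^m}\Big\}^{1/2}\|\Theta(x)-\Theta^*\|_\Omega+\frac{m^2MK^{1/2}}{C_0n}.
$$
*The same bound holds for the head means.*

*Proof.* By (2.2), $|w_k(x)-w_{k'}(x)|\le M\|\mu_k(x)-\mu_{k'}(x)\|$. In view of (A.3), it suffices to show that $\|w_k(x)-w_k(x^*)\|_{L^2}\le\eta(x)$ for each $k$.

Draw $I$ uniformly from $\mathcal T_k$, independently of $(G,U)$, and put $D=\theta_{(I,U)}(x)-\theta_{(I,U)}(x^*)$. Then $|D|\le2M$. Given $G$, the $m$ nodes are independent, so multilinearity gives
$$
w_k(x)-w_k(x^*)=\mathbb E(D\mid G).
$$

Let $R$ be the event that two of the $m$ nodes coincide, and let $g=\operatorname{pr}(R\mid G)$. Off $R$, the tuple $(I,U)$ is a within-side reordering of an element of $\Omega$. Each element has at most $p!\,q!$ such reorderings, and each occurs with probability at most $K/(C_0n)^m$. Hence $\|D\mathbf 1_{R^c}\|_{L^2}$ is at most the first term of $\eta(x)$.

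Every pair of positions includes a position of $U$. So (A.2) gives $g\le\binom m2K/(C_0n)$ and $\mathbb Eg\le\binom m2/(C_0n)$, and therefore $\|g\|_{L^2}\le\binom m2K^{1/2}/(C_0n)$. By Jensen's inequality,
$$
\|\mathbb E(D\mid G)\|_{L^2}\le\|D\mathbf 1_{R^c}\|_{L^2}+2M\|g\|_{L^2}\le\eta(x).\qquad∎
$$

**Lemma 2.** *Let $\lambda_3\ge12c_0\lambda_1>0$ and $\lambda_4\ge12c_0\lambda_2>0$. Given any tail and head partitions, let $(\hat x,\hat B,\hat Z)$ minimize $Q_0$ with the centers constant on their blocks. Suppose that rows of $\hat B$ from different blocks are more than $\gamma\lambda_3$ apart, and rows of $\hat Z$ from different blocks are more than $\gamma\lambda_4$ apart. Then $(\hat x,\hat B,\hat Z)$ is a local minimizer of $Q$.*

*Proof.* The rows of $\hat B$ are block means of the $\hat\beta_i$, so they have norm at most $c_0$. For $B$ close enough to $\hat B$, all rows have norm at most $2c_0$, distances between blocks exceed $\gamma\lambda_3$, and distances within blocks are below $\gamma\lambda_3$.

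Form $B'$ from $B$ by replacing every row with the first row of its block. By (2.4), the pairs in different blocks contribute exactly $J_3(\hat B)$ to $J_3(B)$. Of the remaining pairs, keep those that contain the first node of a block. This gives
$$
J_3(B)\ge J_3(\hat B)+\frac{\lambda_3}2\sum_i\|b_i-b_i'\|.
$$
For every $x\in\mathcal X$,
$$
J_1(\beta,B')-J_1(\beta,B)=\lambda_1\sum_i(b_i-b_i')^\top(2\beta_i-b_i-b_i')\le6c_0\lambda_1\sum_i\|b_i-b_i'\|.
$$
Since $6c_0\lambda_1\le\lambda_3/2$, these inequalities and their head versions yield
$$
Q(x,B,Z)\ge Q_0(x,B',Z')+J_3(\hat B)+J_4(\hat Z)\ge Q(\hat x,\hat B,\hat Z).
$$
The last step holds because $B'$ and $Z'$ are constant on the blocks. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

The assumption on $\lambda_1$ and $\lambda_2$ reads $\lambda_1,\lambda_2\le C_1\varepsilon_n/n$. We first check that Condition 2 implies Condition 2′. The bound on $\Delta_n$ is immediate. Condition 2 also gives $\varepsilon_n\le\lambda_3^2$ and $\lambda_3<\Delta_n\le2M$. For $n\ge24c_0MC_1$, we obtain
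$$
\lambda_1\le2MC_1\lambda_3/n\le\lambda_3/(12c_0),
$$
and likewise for $\lambda_2$ and $\lambda_4$.

Each true embedding is within $2c_0$ of its center, so Theorem 1 applies with $c_1=16c_0^2C_1$. With the resulting $c_3$, take $C$ such that
$$
C^{1/2}\ge M\gamma+2(p!\,q!\,c_3/C_0^m)^{1/2}+2m^2M/C_0. \tag{A.4}
$$
Let $(\hat x,\hat B,\hat Z)$ be an oracle estimator. On $\mathcal E$, Theorem 1 and $\phi\le n^m$ give
$$
\eta(\hat x)\le\Big(\frac{p!\,q!\,c_3}{C_0^m}\Big)^{1/2}\Big(\frac{K\varepsilon_n}{s_n}\Big)^{1/2}+\frac{m^2M}{C_0}\cdot\frac{K^{1/2}}n .
$$
Under Condition 2′, each of $\lambda_3$, $\lambda_4$, $(K\varepsilon_n/s_n)^{1/2}$ and $K^{1/2}/n$ is less than $\Delta_n/C^{1/2}$. Hence
$$
M\gamma(\lambda_3\vee\lambda_4)+2\eta(\hat x)<\Delta_n .
$$
The oracle centers are $\mu_k(\hat x)$ and $\nu_l(\hat x)$. Lemma 1 gives their stated separation, and Lemma 2 gives local minimality. This proves Theorem 2.

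The oracle centers are equal within communities and distinct across them, which gives parts 1 and 2 of Corollary 1. Parts 3 and 4 are Theorem 1, and $\operatorname{pr}(\mathcal E)\to1$ by (3.1). ∎

### A.4 Proofs of Theorem 3 and Corollary 2

Take $c_\varsigma\le c_d/(16mM)$, so that $2mM\varsigma_n\le c_d\Delta_n/8$. Fix $i\ne i'$, and write $\hat d=d_{\hat x}(i,i')$ and $d^*=d_{x^*}(i,i')$. Counting as in (2.1), and using $n\ge2m$,
$$
(n/m)^{m-1}\le\binom{n-2}{m-1}\le|\mathcal C_{ii'}|\le n^{m-1}.
$$
The map $\omega\mapsto\omega^{i\to i'}$ is injective. On $\mathcal E$, the triangle inequality and Theorem 1 with $c_1=0$ give
$$
|\hat d-d^*|\le\frac{2\|\Theta(\hat x)-\Theta^*\|_\Omega}{|\mathcal C_{ii'}|^{1/2}}\le2\Big(\frac{c_3m^{m-1}r\log n}{s_nn^{m-2}}\Big)^{1/2}\le\frac{c_d\Delta_n}8,
$$
where the last step is the smallness assumption of Theorem 3.

If $i$ and $i'$ are in the same community, (2.2) gives $d^*\le2M\varsigma_n\le c_d\Delta_n/8$. Thus $\hat d\le c_d\Delta_n/4\le\tau_n$.

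Now let $i\in\mathcal T_k$ and $i'\in\mathcal T_{k'}$ with $k\ne k'$, and use the experiment of Section A.2. Put $V=\theta_{(i,U)}(x^*)-\theta_{(i',U)}(x^*)$. Replacing the embeddings by their centers one at a time shows that $V$ is within $2mM\varsigma_n$ of $w_k(x^*)-w_{k'}(x^*)$.

Let $S$ be the event that $i,i',U_2,\dots,U_m$ are distinct. By (A.2), $\operatorname{pr}(S^c\mid G)\le m^2K/(C_0n)$, which is at most $1/2$ when $K/n$ is small. Since $w_k$ and $w_{k'}$ are functions of $G$, (A.3) gives
$$
\|V\mathbf 1_S\|_{L^2}\ge\Delta_n/\sqrt2-2mM\varsigma_n .
$$
On $S$, the tuple $(i,U)$ is a reordering of some $\omega\in\mathcal C_{ii'}$, and $V=\theta^*_\omega-\theta^*_{\omega^{i\to i'}}$. Each such $\omega$ occurs with probability at most $p!\,q!/(C_0n)^{m-1}$. Therefore
$$
\|V\mathbf 1_S\|_{L^2}^2\le\frac{p!\,q!\,|\mathcal C_{ii'}|}{(C_0n)^{m-1}}(d^*)^2\le\frac{(d^*)^2}{2c_d^2}.
$$
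As $\sqrt2\,c_d\le1$, the last two displays give $d^*\ge c_d\Delta_n-2mM\varsigma_n\ge7c_d\Delta_n/8$. Thus $\hat d\ge3c_d\Delta_n/4>\tau_n$.

Two nodes are therefore joined exactly when they share a community. The head side is symmetric, and Theorem 3 follows.

On $\mathcal E$, the constraints of the refitted estimator are those of the oracle estimator. Theorem 1 with $c_1=16c_0^2C_1$ and Theorem 2 hold for every oracle estimator, which proves Corollary 2. ∎
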